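# The Gain from Finer Stratification in Optimal Patching of Clustered Malware Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eshghi, Khouzani, Sarkar and Venkatesh derived optimal patching policies for a mean-field epidemic whose nodes are divided into homogeneously mixing types. We bound how much these policies can be improved by dividing the types further, when the infection cost is linear. Suppose that patches always heal and that each patching cost is concave or convex. If each type is replaced by an evenly infected regular network, while contacts between different types stay homogeneous, then no policy improves on the original optimum.

For a single regular network with concave patching costs we prove three more results. If the initial infection is even, one common drop-off time is globally optimal at every healing efficacy. If it is uneven, and patches are non-replicative or always heal, the gain is at most an explicit index, which for small infections is the ratio of their arithmetic mean to their geometric mean. Under unicast costs, with full healing and even infection, the gain is at most 2 for symmetric contact rates, and at most $M$ for $M$ equal types in general. Examples show that all these bounds are best possible.

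## I. Introduction

A network manager who distributes a security patch must decide how finely to distinguish among the nodes. The first optimal patching policies [2], [3] made no distinctions and assumed homogeneous mixing. Eshghi, Khouzani, Sarkar and Venkatesh [1] divided the nodes into types and gave each type its own control. They proved that under concave patching costs each type should patch at full rate until a drop-off time and then stop. In one of their experiments, a homogeneous approximation costs twice as much as this stratified optimum.

The types in [1] are themselves assumed to mix homogeneously. A real region or subnet has internal structure, and a manager who knew it could stratify again. For example, the manager could patch some subregions heavily so that they shield the rest. It is natural to ask how much this would save.

It is known that a mean-field epidemic on a network with an equitable partition reduces to its quotient when the data are constant on the cells [4], [5]. This leaves open whether an unequal control does better. For linear dynamics, such questions yield to log-convexity [6], [7], which underlies convex methods for static allocation [8] and for dynamic control [9]. Saturation destroys this convexity: in Example 3 below, a symmetric instance has no symmetric optimum.

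The closest work is that of Delmas, Dronnier and Zitt [10]. They minimize the reproduction number by a single vaccination on networks of constant degree, paying per vaccinated node. They find that uniform vaccination can be the best choice, the worst, or neither. Feng et al. [11] measure the value of vaccine prioritization numerically. We know of no earlier bound on the gain from stratification for the nonlinear, finite-horizon problem of [1].

We prove lower bounds on the cost of every control, without assuming that an optimal control exists. After describing the model (§II), we show that regular structure inside the types is worth nothing when patches always heal, the infection cost is linear and each type is evenly infected (§III). The topology among the types is arbitrary. We then treat a single regular network with concave patching cost (§IV). There we allow partial healing, and we bound the gain under uneven infection for non-replicative or fully healing patches. Next we turn to the unicast cost of [1], for which even symmetric networks allow a gain, but at most a factor of 2 under full healing and even infection (§V). Finally, we show that the bounds are sharp, and that regular structure *between* $K$ types can be worth a factor approaching $K$ (§VI).

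Two tools give these results. The first is a geometric-mean inequality for the nonlinear epidemic, a counterpart of the Friedland–Karlin inequality for spectral radii [7]. The second replaces the later part of any control by one instantaneous, possibly negative, dose.

## II. System Model and Objective Formulation

### A. Dynamics of patching

We use the model of [1]. Type $i\in\{1,\dots,M\}$ has susceptible, infective and recovered fractions $S_i,I_i,R_i$, which sum to one. Its unpatched fraction is $N_i=S_i+I_i$. The fraction of dispatchers is $D_i=R_i^0$ in *non-replicative* patching and $D_i=R_i(t)$ in *replicative* patching. Our statements cover both modes unless we say otherwise.

Type $j$ infects type $i$ at rate $\beta_{ji}$, patches it at rate $\bar\beta_{ji}$, and heals it with efficacy $\pi_{ji}\in[0,1]$. Given measurable controls $u_j:[0,T]\to[0,1]$, put

$$F_i=\sum_j\beta_{ji}I_j,\quad U_j(t)=\int_0^tD_ju_j,\quad V_i=\sum_j\bar\beta_{ji}U_j,\quad W_i=\sum_j\pi_{ji}\bar\beta_{ji}U_j .$$

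We call $U_j$ the *effort* of type $j$ and $V_i$ the *dose* received by type $i$. The functions $V_i$, $W_i$ and $Z_i=V_i-W_i$ are non-decreasing. The dynamics are

$$\dot S_i=-S_iF_i-S_i\dot V_i,\qquad \dot I_i=S_iF_i-I_i\dot W_i. \tag{1}$$

Patches are *fully healing* if all $\pi_{ji}=1$. In that case $W=V$ and $N_i=N_i^0e^{-V_i}$. Products and inequalities of vectors are componentwise.

### B. Regular networks and refinements

Group the types into *classes* $C_1,\dots,C_K$. The classes are the types of the original model, and their members are the finer strata. Type $i$ makes up a share $w_i>0$ of its class, and the shares in each class sum to one. For $z\ge0$, write

$$\langle z\rangle_k=\sum_{i\in C_k}w_iz_i,\qquad \mathcal G_k(z)=\prod_{i\in C_k}z_i^{w_i}.$$

A non-negative matrix $A$ is *balanced* if there are numbers $A^{kl}$ such that

$$\sum_{j\in C_k}A_{ji}=A^{kl}\quad(i\in C_l),\qquad \sum_{i\in C_l}w_iA_{ji}=A^{kl}w_j\quad(j\in C_k).$$

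With equal shares, this says that each block has constant row sums and constant column sums.

**Definition 1.** A network is *equitable* if $(\beta_{ji})$, $(\bar\beta_{ji})$ and $(\pi_{ji}\bar\beta_{ji})$ are balanced and $R^0$ is constant on classes. It is a *regular refinement* if, in addition, $\beta_{ji}=w_j\beta^{kl}$ whenever $j\in C_k$, $i\in C_l$ and $k\ne l$. An equitable network with $K=1$ is *regular*. A network is *evenly seeded* if $I^0$ is constant on classes.

Rings, tori, complete graphs and regular directed graphs all give regular networks. The malware and the patch may use different graphs.

The *quotient* of an equitable network is the $K$-type model with the corresponding rates $A^{kl}$. It can have any topology, including the line and the star of [1]. A control is *coarse* if it is constant on classes. On an evenly seeded equitable network, a coarse control reproduces the trajectory of the quotient.

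### C. Key observations

A geometric mean is multiplicative, concave and homogeneous. Hence

$$\mathcal G_k(z)\le\langle z\rangle_k,\qquad \mathcal G_k(y+z)\ge\mathcal G_k(y)+\mathcal G_k(z),\qquad \mathcal G_k\Big(\int z\Big)\ge\int\mathcal G_k(z). \tag{2}$$

If $A$ is balanced and $y_i=\sum_{j\in C_k}A_{ji}z_j$, then

$$\langle y\rangle_l=A^{kl}\langle z\rangle_k,\qquad \mathcal G_l(y)\ge A^{kl}\,\mathcal G_k(z). \tag{3}$$

For the inequality, when $A^{kl}>0$, raise $y_i\ge A^{kl}\prod_jz_j^{A_{ji}/A^{kl}}$ to the power $w_i$ and multiply over $i\in C_l$.

We also use two standard comparison principles (cf. [12]).

**Property 1.**

(a) Let $\Delta$ be absolutely continuous, with $\Delta(0)\ge0$ and $\dot\Delta\ge B(t)\Delta$. If $B$ is bounded and has non-negative off-diagonal entries, then $\Delta\ge0$.

(b) Let $y,z$ be continuous, with $y(t)\le\int_0^t\mathcal A[y]$ and $z(t)\ge\int_0^t\mathcal A[z]$. If each component of $\mathcal A[y](t)-\mathcal A[z](t)$ is at most a constant times $\max_k\sup_{s\le t}(y_k(s)-z_k(s))^+$, then $y\le z$.

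Both follow from Gronwall's inequality, applied to $\sum_i\Delta_i^-$ in (a) and to the stated supremum in (b).

### D. The optimality objective

We take the broadcast cost of [1], with a linear infection cost as in its experiments:

$$J(u)=\int_0^T\Big[\sum_k\Big(a_k\langle I\rangle_k+\langle D\,h_k(u)\rangle_k\Big)-L\big(\langle R\rangle_1,\dots,\langle R\rangle_K\big)\Big]dt. \tag{4}$$

Here $a_k\ge0$, the functions $h_k$ and $L$ are continuous and non-decreasing, and $h_k(0)=0$. Let $J^*$ be the infimum of $J$ over all controls, and $J^*_{\rm c}$ the infimum over coarse controls. On an evenly seeded equitable network, $J^*_{\rm c}$ is the optimum that [1] characterizes for the quotient.

**Problem Statement.** Determine when $J^*=J^*_{\rm c}$. Otherwise, for $L=0$, bound the *gain* $J_{\rm c}^*/J^*$.

## III. Fully Healing Patches

### A. A geometric-mean inequality

The following lemma says that unequal doses never reduce the cumulative infection of a class. Its initial states need not be normalized. We defer the proof to §III-C.

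**Lemma 1.** *On a regular refinement, let $(S,I)$ solve (1) with prescribed doses $W=V$, from any non-negative initial state. Let $(S^{\rm q},I^{\rm q})$ solve the quotient equations with $W^{\rm q}_k=V^{\rm q}_k=\langle V\rangle_k$, from the state $\big(\mathcal G_k(S(0)),\mathcal G_k(I(0))\big)_k$. Then*

$$\int_0^t\langle I\rangle_k\ \ge\ \int_0^tI^{\rm q}_k\qquad\text{for all }k\text{ and }t.$$

### B. Optimality of coarse controls

**Theorem 1.** *On an evenly seeded regular refinement with fully healing patches, suppose that each $h_k$ is concave or convex. Then $J^*=J_{\rm c}^*$.*

The theorem places no restriction on the rates, the horizon or the number of strata. A manager who learns the graphs inside the classes can do no better than the optimum of [1].

*Proof.* Suppose first that every $h_k$ is convex, and fix a control $u$. Put $N^{\rm q}_k=\mathcal G_k(N)$. Let $D^{\rm q}_k=R^0_k$ in the non-replicative mode and $D^{\rm q}_k=1-N^{\rm q}_k$ in the replicative mode. By (2), $D^{\rm q}_k\ge\langle D\rangle_k$. Therefore

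$$u^{\rm q}_k=\langle Du\rangle_k/D^{\rm q}_k$$

lies in $[0,1]$, where we read $0/0$ as $0$.

Since $N_i=N_i^0e^{-V_i}$, the identity in (3) gives

$$\dot N^{\rm q}_l=-N^{\rm q}_l\sum_k\bar\beta^{kl}D^{\rm q}_ku^{\rm q}_k .$$

This is the closed system that the unpatched fractions of the quotient obey under $u^{\rm q}$. So $u^{\rm q}$ produces the doses $\langle V\rangle_k$ and the recovered fractions $1-\mathcal G_k(N)\ge\langle R\rangle_k$.

By Lemma 1, the infection cost of $u^{\rm q}$ is at most that of $u$. The coefficients $w_iD_i/D^{\rm q}_k$ sum to at most one, and $h_k(0)=0$. Jensen's inequality thus gives $D^{\rm q}_kh_k(u^{\rm q}_k)\le\langle Dh_k(u)\rangle_k$. Hence $J(u^{\rm q})\le J(u)$.

If some $h_k$ is concave, replace it by its chord $h_k(1)x\le h_k(x)$. This cannot increase $J^*$. It also leaves $J_{\rm c}^*$ unchanged. Indeed, (1) is affine in the controls, so rapid switching between $0$ and $1$ approximates the trajectory and the chord cost of any coarse control, and the two costs agree on $\{0,1\}$. The convex case now applies. ∎

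### C. Proof of Lemma 1

We may assume that all $\beta^{kk}>0$: otherwise add $\epsilon$ to every $\beta_{ii}$ and let $\epsilon\to0$ at the end. Put $Q_k(t)=\int_0^t\langle I\rangle_k$. For $i\in C_l$, split the exposure as $\int_0^tF_i=\phi_i+\eta_l$, where

$$\phi_i=\int_0^t\sum_{j\in C_l}\beta_{ji}I_j,\qquad \eta_l=\sum_{k\ne l}\beta^{kl}Q_k .$$

By (3), $\langle\phi\rangle_l=\beta^{ll}Q_l$.

Let $H_i=e^{\phi_i}-1$. From $N_i=N_i(0)e^{-V_i}$ and $S_i=S_i(0)e^{-V_i-\phi_i-\eta_l}$ we obtain

$$I_ie^{\phi_i}=e^{-V_i}\Big[\big(S_i(0)+I_i(0)\big)H_i+I_i(0)+S_i(0)\big(1-e^{-\eta_l}\big)\Big]. \tag{5}$$

Every term on the right is non-negative. Write $y_l=\mathcal G_l(H)$, $s_l=\mathcal G_l(S(0))$ and $\iota_l=\mathcal G_l(I(0))$. By (3), and then by (2) applied to (5),

$$\mathcal G_l(\dot H)=\mathcal G_l(\dot\phi)\,\mathcal G_l(e^\phi)\ge\beta^{ll}\mathcal G_l(Ie^\phi)\ge\beta^{ll}e^{-\langle V\rangle_l}\Big[(s_l+\iota_l)y_l+\iota_l+s_l\big(1-e^{-\eta_l}\big)\Big].$$

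Also by (2),

$$1+y_k\le\mathcal G_k(1+H)=e^{\beta^{kk}Q_k}. \tag{6}$$

Use (6) to bound $\eta_l$ from below, and integrate using (2). This gives

$$y_l(t)\ge\int_0^t\beta^{ll}e^{-\langle V\rangle_l}\Big[(s_l+\iota_l)y_l+\iota_l+s_l\Big(1-\prod_{k\ne l}(1+y_k)^{-\beta^{kl}/\beta^{kk}}\Big)\Big]. \tag{7}$$

The integrand is non-decreasing and Lipschitz in $y\ge0$. In the quotient, every step above is an equality. So $y^{\rm q}_l=\exp\big(\beta^{ll}\int_0^tI^{\rm q}_l\big)-1$ satisfies (7) with equality. Property 1(b) gives $y\ge y^{\rm q}$, and (6) completes the proof. ∎

## IV. Arbitrary Healing Efficacies

In this section and the next, the network is regular and we drop the class index. We denote the column sums of the three matrices by $\beta>0$, $\bar\beta>0$ and $\pi\bar\beta$. We write $R_i^0=r\in(0,1)$.

The function $h$ is concave, and $\kappa=h(1)$. The patching cost of any control is therefore at least $\kappa\langle U(T)\rangle$, with equality for $\{0,1\}$-valued controls.

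Let $u^\tau$ be the coarse control that equals $1$ before time $\tau$ and $0$ afterwards. The superscript $\tau$ marks its trajectory, and $\circ$ marks the trajectory of $u\equiv1$.

### A. Reduction to a single dose

Lemma 1 requires equal treatment of susceptibles and infectives while patching lasts. To avoid this requirement, we patch at full rate until time $\tau$ and then adjust each type instantly to its true final dose. The adjustment may undo some patching.

**Lemma 2.** *On any network, fix a control $u$ and a time $\tau\in[0,T]$.*

*(a) We have $I\ge I^\circ$, $N\ge N^\circ$ and $U\le U^\circ$ on $[0,T]$.*

*(b) Let $(\hat S,\hat I)$ solve (1) without patching on $[\tau,T]$, starting from*

$$\hat S(\tau)=S^\circ(\tau)\,e^{V^\circ(\tau)-V(T)},\qquad \hat I(\tau)=I^\circ(\tau)\,e^{W^\circ(\tau)-W(T)}.$$

*Then $I\ge\hat I$ and $N\ge\hat S+\hat I$ on $[\tau,T]$.*

A related comparison, with all vaccination moved to time zero, appears in [13]. We prove the lemma in §IV-D.

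### B. Even initial infection

**Theorem 2.** *On an evenly seeded regular network with concave $h$ and arbitrary healing efficacies, every control $u$ admits a $\tau$ with $J(u^\tau)\le J(u)$. This remains true if $a\langle I\rangle$ in (4) is replaced by $f(\langle I\rangle)$, where $f$ is concave, non-decreasing and continuously differentiable.*

For these costs, the single-threshold policy of the homogeneous model [2], [3] is thus globally optimal on every evenly seeded regular topology.

*Proof.* All types share the trajectory of $u\equiv1$. By Lemma 2(a), we can choose $\tau$ with $U^\circ(\tau)=\langle U(T)\rangle$. Then $u^\tau$ has no greater patching cost than $u$. On $[0,\tau]$, Lemma 2(a) shows that it has no more infectives and no fewer recovered nodes.

By (3), $\langle V(T)\rangle=V^\circ(\tau)$ and $\langle W(T)\rangle=W^\circ(\tau)$. Hence

$$\mathcal G(\hat S(\tau))=S^\circ(\tau),\qquad\mathcal G(\hat I(\tau))=I^\circ(\tau).$$

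On $[\tau,T]$, Lemma 2(b) and (2) give $\langle N\rangle\ge N^\circ(\tau)=N^\tau$, which settles the term in $L$. Lemma 1, applied from time $\tau$ with zero doses, gives

$$E(t):=\int_\tau^t\big(\langle\hat I\rangle-I^\tau\big)\ge0 .$$

Since $\langle\hat I\rangle$ is non-decreasing in time, $f'(\langle\hat I\rangle)$ is non-negative and non-increasing. Lemma 2(b), concavity and integration by parts now yield

$$\int_\tau^T\big[f(\langle I\rangle)-f(I^\tau)\big]\ge\int_\tau^T\big[f(\langle\hat I\rangle)-f(I^\tau)\big]\ge\int_\tau^Tf'(\langle\hat I\rangle)\,\dot E\ge0 .\qquad∎$$

### C. Uneven initial infection

Now let $I^0\ne0$ be arbitrary, subject to $S_i^0>0$ for all $i$. The *surrogate* is the one-type model with parameters $\beta,\bar\beta,\pi,r$ and with state $(s,\iota)$ starting from

$$s(0)=\mathcal G(S^0),\qquad \iota(0)=1-r-\mathcal G(S^0).$$

Define the index

$$\Gamma(t)=\frac{\iota^\circ(t)}{\mathcal G(I^\circ(t))},\qquad\text{so that}\qquad\Gamma(0)=\frac{1-r-\mathcal G(S^0)}{\mathcal G(I^0)} .$$

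A zero denominator gives $\Gamma=\infty$. As a positive $I^0$ is scaled down to zero, $\Gamma(0)$ tends to $\langle I^0\rangle/\mathcal G(I^0)$.

**Theorem 3.** *On a regular network, let the infection cost be linear, $L=0$, and $h$ concave with $\kappa>0$. Suppose that patches are non-replicative or fully healing. Let $\tau$ be an optimal drop-off time for the surrogate. Then $\Gamma$ is non-increasing, and*

$$J(u^\tau)\le\Gamma(\tau)\,J^*\le\Gamma(0)\,J^* .$$

One integration of (1) therefore bounds what any stratified policy could gain over the homogeneous one.

*Proof.* **Step 1: the surrogate bounds the infection.** Apply the same coarse control to the network and the surrogate. Under either hypothesis on the patches, all types have the same $U,V,W$ as the surrogate.

Put $Y=Se^V$ and $X=Ie^W$. Then $\dot Y=-YF$ and $\dot X=-e^{-Z}\dot Y$. Integration by parts gives

$$I_i(t)=e^{-W(t)}\Big[1-r-e^{-Z(t)}Y_i(t)-\int_0^tY_i\,\dot Ze^{-Z}\Big].$$

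With $Q=\int_0^t\langle I\rangle$, (2) and (3) give $\langle Y\rangle\ge\mathcal G(Y)=s(0)e^{-\beta Q}$. Thus

$$\dot Q\le\mathcal A[Q]:=e^{-W}\Big[1-r-s(0)\Big(e^{-Z-\beta Q}+\int_0^t\dot Ze^{-Z-\beta Q}\Big)\Big].$$

The operator $\mathcal A$ is monotone and Lipschitz, and $\int_0^t\iota$ satisfies this relation with equality. Property 1(b) gives $Q\le\int_0^t\iota$. Consequently,

$$\langle I\rangle\le\iota,\qquad\mathcal G(S)\ge s. \tag{8}$$

In particular, $\Gamma\ge1$. Once all $I_i$ are positive, they remain so, and (2), (3) and (8) give

$$\frac{d}{dt}\log\mathcal G(I)=\Big\langle\frac{SF}{I}\Big\rangle-\dot W\ge\beta\,\mathcal G(S)-\dot W\ge\beta s-\dot W=\frac d{dt}\log\iota .$$

So $\Gamma$ is non-increasing.

**Step 2: the unpatched epidemic.** For one unpatched type started at $(s,\iota)$, solving the logistic equation gives $\beta\int_0^tI=\Phi(s,\iota,\beta t)$, where

$$\Phi(s,\iota,b)=\log\Big(1+\sum_{n\ge1}\frac{b^n}{n!}\,\iota\,(s+\iota)^{n-1}\Big).$$

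This is the logarithm of a sum of monomials with non-negative coefficients. Hence $\Phi$ is non-decreasing in $s$ and convex in $(\log s,\log\iota)$. Moreover,

$$\Phi(s,\theta\iota,b)\ge\theta\,\Phi(s,\iota,b)\qquad(0\le\theta\le1). \tag{9}$$

Indeed, $\partial_b\Phi=\iota+s(1-e^{-\Phi})$. Concavity then gives $\partial_b(\theta\Phi)\le\theta\iota+s(1-e^{-\theta\Phi})$, and (9) follows by comparison.

**Step 3: the surrogate's effort is optimal for a single dose.** Put $m_0=U^\circ(\tau)$ and

$$g(m)=\kappa m+\frac a\beta\,\Phi\Big(s^\circ(\tau)e^{-\bar\beta(m-m_0)},\ \iota^\circ(\tau)e^{-\pi\bar\beta(m-m_0)},\ \beta(T-\tau)\Big).$$

By Step 2, $g$ is convex. The surrogate's cost with drop-off time $\sigma$ is

$$j(\sigma)=a\int_0^\sigma\iota^\circ+\kappa U^\circ(\sigma)+\frac a\beta\Phi\big(s^\circ(\sigma),\iota^\circ(\sigma),\beta(T-\sigma)\big).$$

Along an unpatched trajectory, the first and last terms have a constant sum. Only the patching terms therefore survive differentiation, and $j'(\tau)=\dot U^\circ(\tau)g'(m_0)$, with $\dot U^\circ\ge r>0$.

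The case $\tau=T$ is impossible, since it would give $g'=\kappa>0$. So either $g'(m_0)=0$, or $m_0=0$ and $g'(0)\ge0$. In both cases, $g(m)\ge g(m_0)$ for all $m\ge0$.

**Step 4: comparison.** Assume $\Gamma(\tau)<\infty$, and put $J_0=a\int_0^\tau\langle I^\circ\rangle$. By (8), $J(u^\tau)\le J_0+g(m_0)$.

Take any control $u$, and let $m=\langle U(T)\rangle$. By (3) and (8), the initial state in Lemma 2(b) satisfies

$$\mathcal G(\hat S(\tau))\ge s^\circ(\tau)e^{-\bar\beta(m-m_0)},\qquad \mathcal G(\hat I(\tau))=\frac{\iota^\circ(\tau)}{\Gamma(\tau)}e^{-\pi\bar\beta(m-m_0)}.$$

Lemmas 1 and 2, together with (9), give

$$J(u)\ge J_0+\frac{g(m)}{\Gamma(\tau)}\ge\frac{J_0+g(m_0)}{\Gamma(\tau)}\ge\frac{J(u^\tau)}{\Gamma(\tau)}.\qquad∎$$

**Remark 1.** The index $\Gamma(\tau)$ is informative even if only one region is infected initially. Let $I^0=\epsilon\xi$, $P_{ij}=\beta_{ji}/\beta$ and $\rho=\beta(1-r)\int_0^te^{-V^\circ}$. Linearizing (1) shows that, for fixed $t$,

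$$\lim_{\epsilon\to0}\Gamma(t)=\langle\xi\rangle\big/\mathcal G\big(e^{\rho(P-\mathrm{Id})}\xi\big).$$

If $P_{ij}\ge qw_j$ for all $i,j$ and some $q>0$, as in the complete topology of [1], this limit is at most $1/(1-e^{-q\rho})$. For small outbreaks, then, stratification can pay substantially only if the infection has not mixed by the drop-off time.

### D. Proof of Lemma 2

(a) In the coordinates $(I,N)$, the dynamics are

$$\dot I_i=(N_i-I_i)F_i-I_i\sum_j\pi_{ji}\bar\beta_{ji}D_ju_j,\qquad \dot N_i=-\sum_j\bar\beta_{ji}D_ju_j\,(N_i-I_i+\pi_{ji}I_i),$$

with $D_j=R_j^0$ or $D_j=1-N_j$. On the convex set $0\le I\le N\le1$, this vector field is non-increasing in $u$, and its Jacobian has non-negative off-diagonal entries. Apply Property 1(a) to $(I-I^\circ,N-N^\circ)$, with $B$ the Jacobian at $u\equiv1$ averaged along the segment between the two states. This gives $I\ge I^\circ$ and $N\ge N^\circ$. Hence $D\le D^\circ$ and $U\le U^\circ$.

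(b) Again put $Y=Se^V$ and $X=Ie^W$, so that $\dot Y=-YF$ and $\dot X=-e^{-Z}\dot Y$. Part (a) gives $Y\le Y^\circ$ and $Z\le Z^\circ$. The function $\Delta=X-X^\circ-e^{-Z}(Y^\circ-Y)$ vanishes at time $0$, and

$$\dot\Delta=\big(e^{-Z^\circ}-e^{-Z}\big)\dot Y^\circ+\dot Ze^{-Z}(Y^\circ-Y)\ge0 .$$

Define $\tilde S=Ye^{-V(T)}\le S$ and $\tilde I=Xe^{-W(T)}\le I$. Multiply $\Delta(\tau)\ge0$ by $e^{-W(T)}$ and use $Z(\tau)\le Z(T)$. This yields

$$\tilde I(\tau)-\hat I(\tau)\ge\hat S(\tau)-\tilde S(\tau)\ge0 .$$

Next, $\dot{\tilde S}=-\tilde SF$ and $\dot{\tilde I}=e^{Z(T)-Z}\tilde SF\ge\tilde SF$. So $\tilde S+\tilde I$ is non-decreasing, while $\hat S+\hat I$ is constant. Therefore $N\ge\tilde S+\tilde I\ge\hat S+\hat I$ on $[\tau,T]$.

Finally, the difference $E=\tilde I-\hat I$ satisfies

$$\dot E_i\ge\tilde S_i(F_i-\hat F_i)+(\tilde S_i-\hat S_i)\hat F_i\ge\tilde S_i\sum_j\beta_{ji}E_j-\hat F_iE_i .$$

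Property 1(a) gives $E\ge0$, and hence $I\ge\hat I$. ∎

## V. An Alternative Cost Functional

The unicast model of [1] charges for each transmission to an unpatched node. It adds to (4) the term

$$\int_0^T\sum_{i,j}w_iN_i\,\bar\beta_{ji}D_j\,p(u_j)\,dt, \tag{10}$$

where $p$ is concave and non-decreasing, with $p(0)=0$. This cost saturates as a type becomes fully patched, so concentrating the effort can now pay. Call the infection rates *symmetric* if $w_i\beta_{ji}=w_j\beta_{ij}$ for all $i,j$.

**Theorem 4.** *On an evenly seeded regular network, let patches be fully healing, the infection cost linear, $L=0$, and $h$ and $p$ concave. With (10) added to the cost, the gain is at most $1/\min_iw_i$. If the infection rates are symmetric, the gain is at most $2$.*

*Proof.* Put $\nu=1-r$ and fix a control $u$. Since $p(x)\ge p(1)x$, the term (10) is at least $p(1)\big(\nu-\langle N(T)\rangle\big)$. Equality holds for $\{0,1\}$-valued controls.

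The control $u^\tau$ from the proof of Theorem 2 has $N^\tau(T)=\mathcal G(N(T))\ge\min_iN_i(T)$. Its unicast cost is thus at most $1/\min_iw_i$ times that of $u$, and its other costs are no greater. This proves the first claim.

Now let the rates be symmetric. By continuity, we may assume $S^0,I^0>0$. The symmetric matrix $\omega_{ij}=w_i\beta_{ji}/\beta$ has both marginals equal to $w$. The function

$$\mu(t)=\sum_{i,j}\omega_{ij}\sqrt{N_iN_j}$$

is non-increasing. The inequality of arithmetic and geometric means, Lemma 2(a), and the bound $\sqrt{N_iN_j}\ge N_i+N_j-\nu$ give

$$\mu\ge\mathcal G(N)\ge N^\circ,\qquad \mu\ge2\langle N\rangle-\nu. \tag{11}$$

Choose $\tau$ with $N^\circ(\tau)=\mu(T)$. Since $\mathcal G(N(T))=\nu e^{-\bar\beta\langle U(T)\rangle}$, (11) shows that $u^\tau$ uses effort at most $\langle U(T)\rangle$. It also shows that the unicast cost of $u^\tau$ is at most twice that of $u$. Furthermore, $N^\tau(t)=\max\{N^\circ(t),\mu(T)\}\le\mu(t)$.

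It remains to compare the infections. Let $x_i=I_i/N_i$ and $\lambda_i=\log(I_i/S_i)$, so that $\dot\lambda_i=F_i/x_i$. Pairing the terms $(i,j)$ and $(j,i)$ gives

$$\langle\dot\lambda\rangle=\beta\sum_{i,j}\omega_{ij}N_j\frac{x_j}{x_i}\ge\beta\mu\ge\beta N^\tau=\dot\lambda^\tau .$$

The function $\psi(\lambda)=\log(1+e^\lambda)$ is convex and increasing, and $\frac d{dt}\psi(\lambda_i)=F_i$. Therefore

$$\beta\int_0^T\langle I\rangle=\langle\psi(\lambda(T))\rangle-\psi(\lambda(0))\ge\psi(\lambda^\tau(T))-\psi(\lambda(0))=\beta\int_0^TI^\tau .\qquad∎$$

## VI. Extremal Examples

Examples 1 and 2 show that Theorems 3 and 4 are sharp. Examples 3 and 4 show that Theorem 1 needs homogeneous contacts between classes, and that Theorem 2 fails for convex $f$.

Throughout, $T=1$, $L=0$, $R_i^0=1/2$, patches are fully healing, and patching costs are linear. Put $n_i=e^{-V_i}$, $x_i=I_i/N_i$ and $b_{ji}=\beta_{ji}/2$. Then

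$$2I_i=n_ix_i,\qquad\dot x_i=(1-x_i)\sum_jb_{ji}n_jx_j .$$

We multiply the rates $\bar\beta_{ji}$ and the slopes of the $h_k$ by a common large factor. This keeps the price of a dose fixed and lets any given doses be delivered in vanishing time. Conversely, by Lemma 2 with $\tau=0$, every control causes at least as much infection as instant delivery of its total doses $v_i=V_i(T)$. To bound the gain from below, it therefore suffices to treat $n_i=e^{-v_i}$ as constant in time. This works in both modes of patching.

We call the types *isolated* if each infects only itself, with $b_{ii}=b$, and patches only itself, at a common rate. Such a network is regular.

**Example 1 (uneven infection).** Fix $\gamma>1$. Take two isolated types with shares $\delta$ and $1-\delta$, where $\delta$ is small. Put $\sigma=(\gamma-1)/\delta>1$ and $x^0=(\epsilon\sigma,\epsilon)$. Let the cost be

$$\gamma\langle v\rangle+\epsilon^{-1}\int_0^1\langle nx\rangle .$$

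We have $x_i^0\le x_i\le e^bx_i^0$. A common dose $v$ therefore costs at least $\gamma v+(\gamma-\delta)e^{-v}\ge\gamma-\delta$. Giving the dose $\log\sigma$ to the first type alone costs at most $e^b+\gamma\delta\log\sigma$, which tends to $1$ as $b,\delta\to0$.

As $\epsilon\to0$, the index $\Gamma(0)$ tends to $(\gamma-\delta)\sigma^{-\delta}<\gamma$. So, in the setting of Theorem 3, the supremum of the gain over instances with $\Gamma(0)\le\gamma$ is exactly $\gamma$.

**Example 2 (unicast).** This adapts the directed cycle of [10] to a finite horizon. Take $M\ge2$ equal types, each patching itself, with $b_{i,i+1}=b$ and indices modulo $M$. Let $h=0$ and $x_i^0=\epsilon=e^{-b}$. For a fixed $\eta\in(0,1)$, let the cost be

$$\langle1-n\rangle+\epsilon^{-1}e^{-\eta b/4}\int_0^1\langle nx\rangle .$$

Letting $n_1\to0$ cuts the cycle, and then every $x_i$ is at most $\epsilon(1+b)^M$. With the other types unpatched, the cost tends to $1/M$ as $b\to\infty$.

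A common value $n\ge\eta$ gives $x(t)\ge\frac12\epsilon e^{\eta bt}$. The cost is then at least $\frac\eta4e^{\eta b/4}$, which diverges. A common value $n<\eta$ costs at least $1-\eta$. Since $\eta$ is arbitrary, the gain approaches $M$. For $M=2$ the rates are symmetric, so both bounds in Theorem 4 are sharp.

**Example 3 (structure between classes).** Let class $k\in\{1,\dots,K\}$ consist of the equal types $(k,m)$ with $m\in\mathbb Z_K$. Fix $\eta\in(0,\frac12)$ and a large $d$, and put

$$d_k=d\,(1+2/\eta)^{K-k},\qquad b_k=e^{(1-\eta)d_k}.$$

Then $\sum_{l>k}d_l\le\eta d_k/2$.

For $k<K$, type $(k,m)$ infects only $(k+1,m)$, with coefficient $b_k$. The infection thus runs along $K$ disjoint chains. It starts with $x^0=1/2$ in class 1 and $x^0=0$ elsewhere.

Only class 1 dispatches patches. A scaled effort $z_m$ by type $(1,m)$ gives the dose $d_kz_m$ to type $(k,m+k)$, for every $k$. The cost is

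$$\langle z\rangle_1+b_K\int_0^1\langle nx\rangle_K .$$

This network is equitable and evenly seeded.

Take $z_0=1$ and all other efforts zero. Each chain then receives the dose $d_k$ in exactly one class $k$. The infection cost of that chain is at most $e^{-d_k}b_kb_{k+1}\cdots b_K\le e^{-\eta d/2}$. So the total cost tends to $1/K$ as $d\to\infty$.

A common effort $z\le1-2\eta$ gives $b_kn_k\ge e^{\eta d}$ for every $k$. For large $d$, induction on $k$ shows that $x\ge1/2$ in class $k$ from time $(k-1)/K$ onward. The cost is then at least $e^{\eta d}/(2K)$. Hence $J_{\rm c}^*\ge1-2\eta$ for large $d$, and the gain can be made to exceed any number below $K$.

**Example 4 (convex infection cost).** Take $M\ge2$ equal isolated types. Choose $v_0>0$ with $e^{-v_0}>1-1/M$, and let the initial log-odds $\log\frac{x}{1-x}$ be $-be^{-v_0}$. After a dose $v$, the log-odds at time $t$ are $b(te^{-v}-e^{-v_0})$. Fix $\eta\in(0,1)$, and let the cost be

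$$\langle v\rangle+\Lambda\int_0^1\big(\langle nx\rangle-1+1/M\big)^+ .$$

Give the dose $(1+\eta)v_0$ to one type alone. Its infection vanishes uniformly as $b\to\infty$, so the cost tends to $(1+\eta)v_0/M$.

Under common doses of at most $(1-\eta)v_0$, we have $x(t)\to1$ for each $t>e^{-\eta v_0}$, uniformly in the dose. The limiting cost is at least $\Lambda(1-e^{-\eta v_0})(e^{-v_0}-1+1/M)$, which exceeds $v_0$ for large $\Lambda$. So the gain can be made to exceed any number below $M$.

## VII. Conclusion and Future Work

With linear infection costs, fully healing patches and concave or convex broadcast costs, the optimum of [1] cannot be improved by resolving evenly infected regular structure inside its types. On a single regular network with concave patching costs, we determined the exact worst-case gain in three settings:

- With even infection, it is $1$ at every healing efficacy.
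- With uneven infection and non-replicative or fully healing patches, it is $\Gamma(0)$.
- With unicast costs, full healing and even infection, it is $2$ for symmetric rates and $M$ for $M$ equal types in general.

Our proofs do not cover partial healing in combination with several classes, strictly convex patching costs or unicast costs. We also do not know whether the gain on evenly seeded equitable networks with fully healing patches is bounded in terms of $K$. Example 3 shows that any such bound is at least $K$.
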